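# IDENTIFYING COUNTERFACTUAL QUANTITIES IN CROSS-WORLD FACTOR MODELS WITH TREATMENT-VARYING LOADINGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries depend on the joint distribution of the potential outcomes, whereas experiments reveal only its marginals. In a cross-world factor model with $K$ treatment levels and $J$ independent factors, the marginals are known to suffice under a rank condition when each factor has one common loading in all the worlds it enters. We give a necessary and sufficient condition for an arbitrary loading matrix $(b_{xj})$, specified up to column scales. For nonvanishing characteristic functions, and without moment assumptions, the joint distribution is identified exactly when $(|b_{xj}|^s)$ and $(\operatorname{sgn}(b_{xj})|b_{xj}|^s)$ have full column rank throughout $\operatorname{Re}s>0$. We also obtain the exact condition under $p$ finite moments, for every $p$, and when the characteristic functions have nowhere dense zeros. For almost every loading matrix with a given sparsity pattern, these conditions reduce to a matching condition and one spectral radius inequality. In particular, dense models are generically identified without moments when $K>J$, and generically not identified when $K=J\ge3$.

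## 1 Introduction

Let $Y_0,\dots,Y_{K-1}$ be the potential outcomes under $K$ treatment levels, and let $W$ be a vector of covariates. Many counterfactual quantities, such as the probability that a given treatment is best, have the form

$$\mathbb E[g(Y_0,\dots,Y_{K-1})\mid W=w].\tag{1}$$

An experiment reveals each $Y_x$ on different units, so evaluating (1) requires an assumption linking the worlds (Wu & Wang, 2026). Common choices are rank preservation (Heckman et al., 1997), independence of the effect from the baseline (Post & Van Den Heuvel, 2025), and factor structures with auxiliary measurements (Carneiro et al., 2003).

Our starting point is the cross-world factor model of Anonymous (2027),

$$Y_x=\mu_x(W)+\sum_{j=0}^{J-1}\alpha_{xj}(W)\,U_j\,\mathbb I\{x\in A_j\},\tag{2}$$

with conditionally independent factors $U_j$. Theorem 3 of that paper identifies the joint distribution when the loading matrix has full column rank, the factors have densities, the marginal characteristic functions have no zeros, and $\alpha_{xj}$ does not depend on $x\in A_j$. Its sensitivity analysis also covers loadings of the form $\lambda_x\alpha_j$. For other loadings, its Theorem 5 gives one obstruction, namely singularity of the matrix of squared loadings.

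The closest result for general loadings comes from network tomography. Chen & Cao (2007, Theorem 2.1) assume analytic characteristic functions, and hence exponential tails. They show that the factor distributions are determined up to location exactly when every entrywise power of order $n\ge2$ of the coefficient matrix has full column rank. They observe that this condition is generic. Gaillac & Gautier (2021, Section 3.1) treat triangular designs under moment determinacy.

A further line of work concerns linear forms in identically distributed variables. Linnik's analysis of such forms uses the complex zeros of an exponential sum (Kagan et al., 1973, Chapter 2). Belomestny (2003a) studies when one such form determines the common distribution of its summands. We take the use of transforms and complex zeros from this literature and apply it to systems with $J$ different unknown distributions.

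Our contributions are as follows.

- We characterize all loading matrices for which the marginals identify the joint distribution, for every $J$, $K$, and number of finite moments (Theorem 1). In particular, when the characteristic functions have no zeros, the condition of Chen & Cao suffices under finitely many moments, and we determine how many.
- We give the exact additional condition needed when the characteristic functions may have nowhere dense zeros. This extends the result of Anonymous (2027) even for treatment-invariant loadings.
- For every sparsity pattern, we reduce the criterion for almost all loadings to a spectral radius inequality (Theorem 2).
- We give a series formula for the factor distributions in square models and a consistent nonparametric estimator.

## 2 Illustrative Examples with Three Treatment Levels

We omit covariates and intercepts, and take $a,c>0$.

**Example 1 (Chained Factors).** Adjacent treatments share a factor:

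$$Y_0=U_0,\qquad Y_1=aU_0+U_1,\qquad Y_2=cU_1+U_2.$$

The factor distributions can be recovered one after another by deconvolution.

**Example 2 (Cyclically Shared Factors).** Every pair of treatments shares a factor:

$$Y_0=U_0+U_1,\qquad Y_1=U_1+U_2,\qquad Y_2=aU_0+U_2.$$

No factor is observed alone, so successive deconvolution cannot start.

**Example 3 (A Combined Treatment).** Treatment 1 combines the mechanisms of the other two at intensity $a$, and $U_1$ is a common baseline:

$$Y_0=U_1+U_2,\qquad Y_1=aU_0+U_1+aU_2,\qquad Y_2=U_0+U_1.$$

For $a=1$ this is one of the simulation designs of Anonymous (2027), and it is identified without moments. We will see that for $a=0.99$ it is identified under 69 finite moments but not under 68.

## 3 Cross-World Factor Models and Power Matrices

We fix $w$, condition on $W=w$ throughout, and drop it from the notation. The marginal distributions of $Y_0,\dots,Y_{K-1}$ are given. Put $m_{xj}=\mathbb I\{x\in A_j\}$ and $M=(m_{xj})$.

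**Assumption 1 (Independence).** *The factors $U_0,\dots,U_{J-1}$ are mutually independent.*

**Assumption 2 (Specified Loading Ratios).** *We have $\alpha_{xj}m_{xj}=b_{xj}\alpha_j$, where the scales $\alpha_j$ are unknown and $B=(b_{xj})\in\mathbb R^{K\times J}$ is specified. The columns $\boldsymbol b_j$ of $B$ are nonzero and pairwise nonproportional.*

The restriction on the columns is a normalization, since zero columns can be deleted and factors with proportional columns can be merged. Treatment-invariant loadings are the case $B=M$. Some information on loading ratios is unavoidable. For example, centered Gaussian factors can give $Y_0=U_0$ and $Y_1=aU_0+U_1$ standard normal marginals for every $|a|<1$.

After absorbing $\alpha_j$ into $U_j$, a *model* is

$$\boldsymbol Y=\boldsymbol\mu+B\boldsymbol U,\tag{3}$$

where $\boldsymbol\mu\in\mathbb R^K$ and the distributions of the independent factors are unknown. Let $\varphi_x$ and $\psi_j$ be the characteristic functions of $Y_x$ and $U_j$.

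**Definition 1 (Identification).** *For $p\in[0,\infty)$, let $\mathcal P_p$ be the class of models in which $\mathbb E|Y_x|^p<\infty$ and $\varphi_x$ has no zeros, for every $x$. Let $\mathcal P_p^*$ be the larger class in which $\varphi_x$ may have zeros but vanishes on no open interval. We say that $B$ identifies a class if any two of its models with the same marginals have the same distribution of $\boldsymbol Y$.*

The case $p=0$ imposes no moment condition, and densities are not required. Membership in either class depends only on the marginals.

**Definition 2 (Power Matrices).** *For $s\in\mathbb C$ and integers $n\ge1$, set*

$$B_+(s)=(|b_{xj}|^s),\quad B_-(s)=(\operatorname{sgn}(b_{xj})|b_{xj}|^s),\quad B^{[n]}=(b_{xj}^n),\quad \dot B^{[n]}=(b_{xj}^n\log|b_{xj}|),$$

*with zero entries wherever $b_{xj}=0$. A pair $(\epsilon,s)\in\{+,-\}\times\mathbb C$ is called polynomial if $s$ is an integer $n\ge1$ and $\epsilon$ is the sign of $(-1)^n$.*

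At a polynomial pair, $B_\epsilon(n)=B^{[n]}$ and $B_\epsilon'(n)=\dot B^{[n]}$.

The entries and minors of $B_\pm$ lie in the ring $\mathcal E$ of finite sums $\sum_kc_k\rho_k^s$ with integer coefficients $c_k$ and distinct *bases* $\rho_k>0$. The *leading coefficient* of a nonzero sum is the coefficient of its largest base.

## 4 Identification of Counterfactual Queries with Treatment-Varying Loadings

If two models have the same marginals, the functions $h_j=\log(\psi_j/\psi_j')$ satisfy

$$\sum_jh_j(b_{xj}t)=\mathrm it\,d_x\quad\text{for every }x,\qquad \boldsymbol d=\boldsymbol\mu'-\boldsymbol\mu,\tag{4}$$

at least for $t$ near zero. When $B=M$, this is a finite linear system for each fixed $t$. In general it couples infinitely many frequencies. The following conditions control its solutions.

- **(C1)** $\operatorname{rank}B_\epsilon(s)=J$ for every nonpolynomial pair $(\epsilon,s)$ with $\operatorname{Re}s>p$.
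- **(C2)** For every integer $n\ge2$ and $\boldsymbol v\in\mathbb R^J$ with $B^{[n]}\boldsymbol v=0$, we have $\sum_jv_j(\boldsymbol b_j^\top\boldsymbol t)^n=0$ for all $\boldsymbol t\in\mathbb R^K$.
- **(C3)** If $n>p$ is an integer and $B^{[n]}\boldsymbol v=0$ for a nonzero $\boldsymbol v\in\mathbb R^J$, then $n\ge2$ and $\dot B^{[n]}\boldsymbol v\notin\operatorname{range}B^{[n]}$.
- **(C4)** There is $L\in\mathcal E^{J\times K}$ such that $L(s)B_-(s)\to I_J$ as $s\to+\infty$.

Condition (C1) excludes solutions built from $|t|^s$, and (C3) excludes those built from $t^n\log|t|$. Condition (C2) ensures that polynomial solutions leave the joint distribution unchanged. Condition (C4) prevents the phase of $\psi_j/\psi_j'$ from jumping at a zero.

**Theorem 1 (Identification under treatment-varying loadings).** *Suppose Assumptions 1 and 2 hold, and let $p\in[0,\infty)$.*

*(i): $B$ identifies $\mathcal P_0$ if and only if*

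$$\operatorname{rank}B_+(s)=\operatorname{rank}B_-(s)=J\qquad\text{whenever }\operatorname{Re}s>0.$$

*(ii): $B$ identifies $\mathcal P_p$ if and only if (C1)–(C3) hold. When $\operatorname{rank}B=J$, this means that $B_\pm(s)$ have rank $J$ for $\operatorname{Re}s>p$ and that $B^{[n]}$ has rank $J$ for $2\le n\le p$.*

*(iii): $B$ identifies $\mathcal P_p^*$ if and only if (C1)–(C4) hold. Condition (C4) holds if some $J\times J$ minor of $B_-$ has leading coefficient $\pm1$, and the converse is true when $J=K$.*

*Whenever identification fails, it fails for two models whose factors have positive densities.*

All proofs are in Appendix A. The next statement compares the theorem with earlier results.

**Corollary 1.** *(i): If $J>K$, then $B$ identifies no $\mathcal P_p$.*

*(ii): $B=M$ identifies $\mathcal P_0$ if and only if $\operatorname{rank}M=J$. It identifies $\mathcal P_0^*$ if and only if $M$ has a left inverse with integer entries.*

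*(iii): If $\operatorname{rank}B^{[n]}=J$ for every $n\ge2$, then $B$ identifies $\mathcal P_p$ for some finite $p$.*

Part (i) extends Theorem 2 of Anonymous (2027) to all loadings, and part (ii) contains the identification claim of their Theorem 3. The hypothesis of part (iii) is the condition of Chen & Cao (2007).

**Identification in Examples 1–3** All loadings are nonnegative, so $B_+=B_-$. The three determinants are

$$1,\qquad 1+a^s,\qquad 2a^s-1.$$

Example 1 therefore identifies $\mathcal P_0^*$ for all $a$ and $c$.

In Example 2, any zeros lie on the imaginary axis, so $\mathcal P_0$ is identified for every $a$. The class $\mathcal P_0^*$ is identified exactly when $a\ne1$, because the leading coefficient is 2 at $a=1$ and 1 otherwise.

Example 3 identifies $\mathcal P_0$ for $a\ge1$. For $a<1$, the determinant has infinitely many zeros, all with real part

$$p_a=\log2/\log(1/a).$$

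Hence $\mathcal P_p$ is identified exactly when $p\ge p_a$ and $p_a\notin\{2,3,\dots\}$. At $a=0.99$ we have $p_a\approx68.97$. Every $B^{[n]}$ is then invertible, so no test based on integer powers detects the failure for smaller $p$.

**Identification for Generic Loadings** For almost all loadings, the criterion can be checked without locating complex zeros. Fix a pattern $M$ with nonzero columns, no two of which equal the same unit vector. Almost every $B$ with this pattern has nonproportional columns.

For a set $S$ of factors, let $N(S)=\bigcup_{j\in S}A_j$. *Hall's condition* requires $|N(S)|\ge|S|$ for all $S$. Under this condition, the sets with $|N(S)|=|S|$ are closed under unions, by submodularity of $|N(\cdot)|$. Let $S^*$ be the largest of them, which may be empty. It gives the square part of the decomposition of Dulmage & Mendelsohn (1958).

Choose a bijection $\pi:S^*\to N(S^*)$ maximizing $\prod_{j\in S^*}|b_{\pi(j)j}|$. The maximum is positive by Hall's theorem. For $j,k\in S^*$, define

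$$C(s)_{jk}=\begin{cases}|b_{\pi(j)k}/b_{\pi(k)k}|^s,&j\ne k\text{ and }b_{\pi(j)k}\ne0,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

Write $\operatorname{spr}$ for the spectral radius, with value zero for the empty matrix.

**Theorem 2 (Generic identification).** *For Lebesgue-almost every $B$ with pattern $M$, the following are equivalent for every $p\ge0$.*

*(a) $B$ identifies $\mathcal P_p$.*

*(b) $B$ identifies $\mathcal P_p^*$.*

*(c) Hall's condition holds and $\operatorname{spr}C(p)\le1$.*

The strongly connected components of the directed graph of $C(0)$ determine square diagonal *blocks* of the submatrix of $M$ on $N(S^*)\times S^*$. These are its fully indecomposable components, and they do not depend on $\pi$ (Brualdi & Ryser, 1991, Chapter 4).

**Corollary 2.** *Suppose $M$ satisfies Hall's condition.*

*(i): If every block has at most two ones in each row, almost every $B$ identifies $\mathcal P_0^*$. Otherwise, almost no $B$ identifies $\mathcal P_0$.*

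*(ii): If all entries of $M$ equal one, the first case occurs exactly when $K>J$ or $K=J\le2$.*

*(iii): In the second case, for almost every real array $(a_{xj})$ there is $c>0$ with the following property. For all $\delta>0$ and $0\le p<c/\delta$, the matrix $(m_{xj}e^{\delta a_{xj}})$ does not identify $\mathcal P_p$.*

**Sensitivity to Loading Homogeneity** Part (iii) applies to the invertible pattern of Example 3. For such patterns, identification without moments at $B=M$ is lost under arbitrarily small perturbations. Along almost every direction, the number of moments required diverges as the loadings approach homogeneity.

## 5 Nonparametric Recovery and Estimation of Counterfactual Queries

Let $\ell_x$ be the continuous logarithm of $\varphi_x$ with $\ell_x(0)=0$. For $1\le n\le p$, let $\boldsymbol\kappa_n$ collect the $n$th cumulants of the $Y_x$, and put

$$\tilde\ell_x(t)=\ell_x(t)-\sum_{1\le n\le p}\kappa_{nx}(\mathrm it)^n/n!.$$

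The next formula is a matrix version of the iteration used for a single linear form (Belomestny, 2003b).

**Proposition 1 (Series formula).** *Let $J=K$ and $b_{jj}=1$ for every $j$, and define $C$ by (5) with $\pi$ the identity. Suppose that:*

- *$B^{[n]}$ is invertible for $1\le n\le\max(1,p)$;*
- *the product of the entries of $C(1)$ along every directed cycle is less than one;*
- *the powers of $C(p)$ are bounded.*

*For a model in $\mathcal P_p$, the vector $\boldsymbol V=B^{-1}\boldsymbol Y$ has independent components, and*

$$\log\mathbb Ee^{\mathrm itV_j}=\sum_{1\le n\le p}\big((B^{[n]})^{-1}\boldsymbol\kappa_n\big)_j\frac{(\mathrm it)^n}{n!}+\sum_{m=0}^\infty(-1)^m\sum_{j=j_0,\dots,j_m}\tilde\ell_{j_m}(b_{j_0j_1}\cdots b_{j_{m-1}j_m}t).\tag{6}$$

*The inner sum runs over walks of length $m$ in the directed graph of $C(0)$.*

For estimation, suppose that group $x$ supplies $n_x$ i.i.d. draws of $Y_x$. Measure the fit of a model by the largest Lévy distance between its marginals and the corresponding empirical distributions. Let $\widehat Q$ be the joint distribution of any model (3) whose fit is within $1/\min_xn_x$ of the infimum.

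**Theorem 3 (Consistency).** *Let $\mathcal P$ be $\mathcal P_p$ or $\mathcal P_p^*$, and suppose it contains the true model. If $B$ identifies $\mathcal P$, then almost surely $\widehat Q$ converges weakly to the distribution of $\boldsymbol Y$ as $\min_xn_x\to\infty$. Otherwise, no estimator is consistent throughout $\mathcal P$.*

In the identified case, $\int g\,d\widehat Q$ therefore converges to (1) for every bounded $g$ that is almost surely continuous at $\boldsymbol Y$. This includes the probability that a given treatment is best, provided ties have probability zero.

## 6 Conclusion

We determined exactly which specified loading ratios allow the marginals of a cross-world factor model to identify its joint distribution. The answer depends on the complex power matrices of the loadings, on the number of finite moments, and, when characteristic functions have zeros, on an integrality condition. Our results retain independence of the factors. Learning the loading ratios under further assumptions and finding rates of estimation are left for future work.

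# Appendix

## A Proofs

### A.1 Sufficiency in Theorem 1

An element $D(s)=\sum_kc_k\rho_k^s$ of $\mathcal E$ acts on functions from $(0,\infty)$ to any abelian group by

$$(D\star f)(t)=\sum_kc_kf(\rho_kt).$$

This action respects sums and products, and it extends to matrices.

For a continuous $f$ on $(0,\infty)$ that is bounded near zero, its *transform* is

$$F(s)=\int_0^1f(t)t^{-s-1}dt,\qquad\operatorname{Re}s<0.$$

We use three elementary facts. The transform of $f(\rho\,\cdot)$ is $\rho^sF(s)$ plus an entire function. A function vanishing near zero has an entire transform. The transform of $t^n$ is $1/(n-s)$.

Part (b) of the next lemma is an analogue of the theorem on small solutions of delay equations (Henry, 1970).

**Lemma 1.** *Let $A\in\mathcal E^{K\times J}$ have a nonzero $J\times J$ minor, and let $\boldsymbol f:(0,\infty)\to\mathbb R^J$.*

*(a) If $A\star\boldsymbol f=0$ everywhere and $\boldsymbol f$ vanishes near zero, then $\boldsymbol f=0$.*

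*(b) Suppose $\boldsymbol f$ is continuous and bounded near zero, $A\star\boldsymbol f=0$ near zero, and the transform of $\boldsymbol f$ extends to an entire function. Then $\boldsymbol f$ vanishes near zero.*

*Proof.* Apply the adjugate of the square submatrix with nonzero determinant $D$. Each coordinate $f$ of $\boldsymbol f$ then satisfies $D\star f=0$, everywhere in (a) and near zero in (b). After multiplying by a monomial, we may write

$$D(s)=\sum_{k=0}^mc_k\rho_k^s,\qquad c_0\ne0,\qquad1=\rho_0>\dots>\rho_m.$$

Both claims are immediate if $m=0$, so let $m\ge1$.

(a) If $f$ vanishes on $(0,T)$, the equation shows that it vanishes on $(0,T/\rho_1)$. Iterating gives $f=0$.

(b) After rescaling $t$, we may assume that the equation holds on $(0,1]$. Taking transforms gives

$$D(s)F(s)=\sum_kc_k\int_{\rho_k}^1f(t)(\rho_k/t)^s\,\frac{dt}t,\tag{7}$$

and this extends to all $s\in\mathbb C$. The right side is bounded on $\operatorname{Re}s\ge-2$.

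Suppose that $|F(s_\nu)|\to\infty$ along a sequence with $\operatorname{Re}s_\nu\ge-1$. Pass to a subsequence along which each bounded sequence $\rho_k^{s_\nu}$ converges. Then $D(s_\nu+z)$ converges locally uniformly in $z$ to an exponential sum with constant term $c_0$. The limit is not identically zero, so it has no zeros on some circle $|z|=r$ with $0<r\le1$.

By (7), $F(s_\nu+z)$ is uniformly bounded on that circle for large $\nu$. This contradicts the maximum principle. Hence $F$ is bounded on $\operatorname{Re}s\ge-1$.

For $\operatorname{Re}s<0$, we have $|F(s)|\le\sup_{(0,1]}|f|/|\operatorname{Re}s|$. Liouville's theorem now gives $F=0$. Fourier uniqueness on the line $\operatorname{Re}s=-1$ gives $f=0$ on $(0,1]$. □

**Lemma 2.** *Assume (C1) and (C3). Let two models with finite $p$th moments have the same marginals, and put $\boldsymbol d=\boldsymbol\mu'-\boldsymbol\mu$. There are vectors $\boldsymbol a_n\in\mathbb R^J$, only finitely many nonzero, with*

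$$B\boldsymbol a_1=\boldsymbol d,\qquad B^{[n]}\boldsymbol a_n=0\quad(n\ge2),\tag{8}$$

*such that $\psi_j=e^{P_j}\psi_j'$ near zero, where $P_j(t)=\sum_{n\ge1}a_{nj}(\mathrm it)^n$.*

*Proof.* *Removing the cumulants.* Each factor enters some $Y_x$, so independence and Fubini's theorem show that it has a finite $p$th moment. With $m=\lfloor p\rfloor$, the Taylor remainder of order $m$ of $e^{\mathrm iy}$ is at most a constant times $\min(|y|^m,|y|^{m+1})$. This bound is at most $|y|^p$ and is $o(|y|^p)$ at zero. Dominated convergence, followed by taking logarithms near zero, gives

$$h_j(t)=\sum_{1\le n\le p}a_{nj}(\mathrm it)^n+\tilde h_j(t),\qquad\tilde h_j(t)=o(|t|^p),$$

with real $a_{nj}$. Comparing coefficients in (4) proves (8) for $n\le p$.

For small $t>0$, put $\boldsymbol f^+=\operatorname{Re}\tilde{\boldsymbol h}$ and $\boldsymbol f^-=\operatorname{Im}\tilde{\boldsymbol h}$, and extend both continuously to $(0,\infty)$. Since $\tilde h_j(-t)=\overline{\tilde h_j(t)}$, equation (4) becomes

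$$(B_\epsilon\star\boldsymbol f^\epsilon)(t)=t\,\boldsymbol d^\epsilon\qquad\text{near zero}.$$

Here $\boldsymbol d^+=0$, while $\boldsymbol d^-=\boldsymbol d$ if $p<1$ and $\boldsymbol d^-=0$ otherwise. The transforms $\boldsymbol F^\epsilon$ are holomorphic on $\operatorname{Re}s<p$ and satisfy

$$B_\epsilon(s)\boldsymbol F^\epsilon(s)=\frac{\boldsymbol d^\epsilon}{1-s}+\text{an entire function}.\tag{9}$$

By (C1), $B_\epsilon$ has a nonzero $J\times J$ minor. Cramer's rule therefore extends $\boldsymbol F^\epsilon$ meromorphically to $\mathbb C$, and all rows of (9) continue to hold.

*Locating the poles.* If $\operatorname{Re}s_0=p$, then as $\delta\downarrow0$,

$$\|\boldsymbol F^\epsilon(s_0-\delta)\|\le\int_0^1\frac{\|\boldsymbol f^\epsilon(t)\|}{t^p}\,t^{\delta-1}dt=o(1/\delta).$$

Thus $s_0$ is not a pole. At a pole $s_0$ with $\operatorname{Re}s_0>p$, write

$$\boldsymbol F^\epsilon(s)=\boldsymbol v(s-s_0)^{-k}+\boldsymbol u(s-s_0)^{1-k}+\cdots,\qquad\boldsymbol v\ne0.$$

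If $(\epsilon,s_0)$ were nonpolynomial, the right side of (9) would be holomorphic at $s_0$. This would give $B_\epsilon(s_0)\boldsymbol v=0$, contrary to (C1). So the pair is polynomial, with $s_0=n$. The vectors $\boldsymbol u$ and $\boldsymbol v$ are real because $\boldsymbol F^\epsilon$ is real on the real axis.

Suppose $k\ge2$. The right side of (9) has at most a simple pole, so $B^{[n]}\boldsymbol v=0$, and (C3) gives $n\ge2$. The right side is then holomorphic at $n$, and the next Laurent coefficient gives $\dot B^{[n]}\boldsymbol v+B^{[n]}\boldsymbol u=0$. This contradicts (C3). Every pole is therefore simple.

*Removing the poles.* For each integer $n>p$, let $\boldsymbol v_n$ be the residue of $\boldsymbol F^\epsilon$ at $n$, possibly zero, where $(\epsilon,n)$ is polynomial. By (9), $B^{[n]}\boldsymbol v_n=0$ for $n\ge2$, and $B\boldsymbol v_1=-\boldsymbol d$ if $p<1$. A nonzero element of $\mathcal E$ has no zeros with large real part, since its leading term dominates. Thus only finitely many $\boldsymbol v_n$ are nonzero.

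Set $\boldsymbol a_n=-(-1)^{\lfloor n/2\rfloor}\boldsymbol v_n$ for $n>p$. Then (8) holds for all $n$, and subtracting $\boldsymbol a_n(\mathrm it)^n$ cancels the pole at $n$. The real and imaginary parts of $\boldsymbol h-\boldsymbol P$ have entire transforms and solve the homogeneous equations near zero. By Lemma 1(b), they vanish near zero. □

*Proof of sufficiency in Theorem 1(ii) and (iii).* Take two models in the class with the same marginals, and let $P_j$ be as in Lemma 2. We first show that

$$\psi_j=e^{P_j}\psi_j'\quad\text{on }\mathbb R.\tag{10}$$

In $\mathcal P_p$, no $\psi_j$ or $\psi_j'$ vanishes, so (4) holds on $\mathbb R$. Lemma 1(a), applied to the real and imaginary parts of $\boldsymbol h-\boldsymbol P$, gives (10).

In $\mathcal P_p^*$, the zero sets of $\psi_j$ and $\psi_j'$ are closed and nowhere dense. Let $\Gamma$ be the countable multiplicative group generated by the nonzero $|b_{xj}|$. By Baire's theorem, the $\Gamma$-invariant set

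$$T=\{t>0:\psi_j(\rho t)\psi_j'(\rho t)\ne0\text{ for all }j\text{ and all }\rho\in\Gamma\}$$

is dense in $(0,\infty)$. On $T$, define

$$r_j=e^{-P_j}\psi_j/\psi_j',\qquad f_j^+=\log|r_j|,\qquad f_j^-=\arg r_j\in\mathbb R/2\pi\mathbb Z,$$

and put $f_j^\pm=0$ off $T$. Equality of the marginals and (8) give $B_\pm\star\boldsymbol f^\pm=0$ everywhere. Both functions vanish near zero, so Lemma 1(a) gives $\boldsymbol f^+=0$.

By (C4), $LB_-=I_J+H$, where all bases in $H$ are at most some $\theta<1$. Hence $\boldsymbol f^-=-H\star\boldsymbol f^-$. If $\boldsymbol f^-$ vanishes on $(0,\tau)$, it therefore vanishes on $(0,\tau/\theta)$. Thus $\boldsymbol f^-=0$ and $r_j=1$ on $T$. Continuity and conjugate symmetry give (10).

Finally, (8) and (C2) give $\sum_jP_j(\boldsymbol b_j^\top\boldsymbol t)=\mathrm i\boldsymbol d^\top\boldsymbol t$ on $\mathbb R^K$. Together with (10), this yields

$$e^{\mathrm i\boldsymbol\mu^\top\boldsymbol t}\prod_j\psi_j(\boldsymbol b_j^\top\boldsymbol t)=e^{\mathrm i\boldsymbol\mu'^\top\boldsymbol t}\prod_j\psi_j'(\boldsymbol b_j^\top\boldsymbol t).$$

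The joint distributions coincide. □

### A.2 Necessity in Theorem 1

We need to turn solutions of (4) into probability distributions. The next lemma is a version of the convolution quotient theorem of Ruzsa & Székely (1983) with control of moments and zeros.

**Lemma 3.** *Let $Z\subset\mathbb R\setminus\{0\}$ be symmetric, with no finite accumulation point. Let $r:\mathbb R\to\mathbb C\setminus\{0\}$ be $C^\infty$ off $Z\cup\{0\}$, with $r(0)=1$ and $r(-t)=\overline{r(t)}$. Suppose that either $r$ is $C^\infty$ near zero, or there is $\sigma>p$ such that, in a punctured neighborhood of zero,*

$$|(r-1)^{(k)}(t)|\le C_k|t|^{\sigma-k}\qquad\text{for all }k\ge0.\tag{11}$$

*Then there are two positive probability densities with finite $p$th moments whose characteristic functions vanish exactly on $Z$ and satisfy $\psi=r\psi'$.*

*Proof.* Write $\hat q(t)=\int e^{\mathrm ity}q(y)dy$. In the smooth case, choose any $\sigma>p$.

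*A reference density.* Let $\omega$ be the density proportional to $(1+y^2)^{-(1+\sigma)/2}$. It is a Gaussian scale mixture, so $\hat\omega>0$. Splitting the convolution integral according to which argument has modulus at least $|y|/2$ gives $\omega*\omega\le C\omega$.

Take a nonzero, even, nonnegative $\beta\in C_c^\infty(-1/2,1/2)$. A multiple of $\beta*\beta$ is the Fourier transform of a Schwartz probability density $\omega_0$. The density $\omega_1=\omega_0*\omega$ satisfies

$$c\omega\le\omega_1\le C\omega,\qquad\hat\omega_1\ge0,\qquad\operatorname{supp}\hat\omega_1\subset[-1,1].$$

*Low frequencies.* Fix an even $\chi\in C_c^\infty(-2,2)$, real-valued and equal to one on $[-1,1]$. For large $R$, let $e_R$ be the inverse Fourier transform of

$$m_R(t)=\chi(t)\{r(t/R)-1\}.$$

It is real-valued. We claim that $\sup_y|e_R(y)|/\omega(y)\to0$ as $R\to\infty$.

In the smooth case, $m_R\to0$ in the Schwartz space, which proves the claim. Under (11), we have $|m_R^{(k)}(t)|\le C_k'R^{-\sigma}|t|^{\sigma-k}$, and in particular $|e_R|\le CR^{-\sigma}$. For $|y|\ge1$, split $m_R(t)$ into $\chi(yt)m_R(t)$ and $(1-\chi(yt))m_R(t)$.

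The first part has $L^1$ norm at most $CR^{-\sigma}|y|^{-1-\sigma}$. The second is smooth, is supported in $1/|y|\le|t|\le2$, and obeys derivative bounds of the same form uniformly in $y$. Integrating by parts $k>\sigma+1$ times bounds its contribution to $e_R(y)$ by

$$CR^{-\sigma}|y|^{-k}\int_{1/|y|}^\infty t^{\sigma-k}dt\le C'R^{-\sigma}|y|^{-1-\sigma}.$$

This proves the claim.

Choose $R$ so large that $|\omega_1*e_R|\le\omega_1/2$ and $[-2/R,2/R]\cap Z=\emptyset$. Put

$$q_0'(y)=R^{-1}\omega_1(y/R),\qquad q_0(y)=R^{-1}(\omega_1+\omega_1*e_R)(y/R).$$

Then $\hat q_0=r\hat q_0'$ and $q_0'/2\le q_0\le3q_0'/2$.

*The remaining frequencies.* Choose even nonnegative functions $\chi_m\in C_c^\infty(\mathbb R\setminus(Z\cup\{0\}))$, $m\ge1$, whose positivity sets cover $\mathbb R\setminus(Z\cup\{0\})$. The inverse Fourier transforms $q_m'$ of $\chi_m$ and $q_m$ of $r\chi_m$ are real Schwartz functions. We can therefore choose $c_m>0$ with $c_m(|q_m|+|q_m'|)\le2^{-m-2}q_0'$. The functions

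$$q=q_0+\sum_{m\ge1}c_mq_m,\qquad q'=q_0'+\sum_{m\ge1}c_mq_m'$$

lie between $q_0'/4$ and $2q_0'$, and the series converge in $L^1$. Their Fourier transforms are $\psi'=\hat q_0'+\sum_mc_m\chi_m$ and $\psi=r\psi'$. Both equal one at zero and vanish exactly on $Z$. The $p$th moments are finite because $\sigma>p$. □

*Proof of necessity in Theorem 1(ii) and (iii).* Suppose that $r_0,\dots,r_{J-1}$ satisfy the hypotheses of Lemma 3 with a common set $Z$, and that

$$\prod_jr_j(b_{xj}t)=e^{\mathrm itd_x}\qquad\text{for all }x\text{ and }t.\tag{12}$$

Take factors from Lemma 3, with $\boldsymbol\mu=0$ and $\boldsymbol\mu'=\boldsymbol d$. The two models have the same marginals. They lie in $\mathcal P_p^*$, and in $\mathcal P_p$ if $Z=\emptyset$. If their joint distributions agree, then

$$\prod_jr_j(\boldsymbol b_j^\top\boldsymbol t)=e^{\mathrm i\boldsymbol d^\top\boldsymbol t}\qquad\text{whenever no }\boldsymbol b_j^\top\boldsymbol t\text{ lies in }Z.\tag{13}$$

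In each case below we satisfy (12) and violate (13). In the first three cases, $Z=\emptyset$ and $r_j=e^{h_j}$ with $h_j(0)=0$. By the chain rule, bounds of the form (11) for $h_j$ imply (11) for $r_j-1$.

*Failure of (C2).* For the offending $n$ and $\boldsymbol v$, take $h_j(t)=v_j(\mathrm it)^n$ and $\boldsymbol d=0$. Then (12) holds. By continuity, (13) would force $\sum_jv_j(\boldsymbol b_j^\top\boldsymbol t)^n\equiv0$, which is false.

*Failure of (C1).* Let $B_\epsilon(s)\boldsymbol v=0$ at a nonpolynomial pair with $\sigma=\operatorname{Re}s>p$, where $\boldsymbol v\in\mathbb C^J$ and $v_k=1$ for some $k$. Take $\boldsymbol d=0$ and

$$h_j(t)=\operatorname{Re}(v_j|t|^s)\quad\text{if }\epsilon=+,\qquad h_j(t)=\mathrm i\operatorname{sgn}(t)\operatorname{Re}(v_j|t|^s)\quad\text{if }\epsilon=-.$$

Then (11) and (12) hold.

The function $h_k$ is not $C^\infty$ near zero. For real $s$, this is because the pair is nonpolynomial. For nonreal $s$, the zeros of $h_k$ accumulate at zero, so smoothness would make all its derivatives vanish there. However, $h_k$ is not $o(|t|^\sigma)$.

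Since the columns are nonproportional, there is $\boldsymbol t^0\perp\boldsymbol b_k$ with $\boldsymbol b_j^\top\boldsymbol t^0\ne0$ for all $j\ne k$. On the line $\boldsymbol t^0+z\boldsymbol b_k$, identity (13) would express $r_k(z\|\boldsymbol b_k\|^2)$ as a smooth function of $z$ near zero. This is a contradiction.

*Failure of (C3).* There are an integer $n>p$ and a real $\boldsymbol v\ne0$ with $B^{[n]}\boldsymbol v=0$ for which the conclusion of (C3) fails. If $n=1$, put $\boldsymbol u=0$ and $\boldsymbol d=\dot B^{[1]}\boldsymbol v$. Otherwise, choose a real $\boldsymbol u$ with $\dot B^{[n]}\boldsymbol v+B^{[n]}\boldsymbol u=0$ and put $\boldsymbol d=0$. The functions

$$h_j(t)=(\mathrm it)^n(v_j\log|t|+u_j)$$

give (12), and they give (11) for any $\sigma\in(p,n)$. If $v_k\ne0$, then $h_k$ is not smooth near zero, and the preceding argument rules out (13).

*Failure of (C4).* We may assume (C1). The construction extends the classical example of distinct characteristic functions with equal squares (Feller, 1971, Section XV.2a).

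Let $\Lambda$ be the ring of formal series $\sum_kc_k\rho_k^s$ with integer coefficients and only finitely many bases above any positive number. Let $\Lambda_{\mathbb Q}$ be the corresponding ring with rational coefficients. Inversion by geometric series shows that $\Lambda_{\mathbb Q}$ is a field.

The ring $\Lambda$ is the Novikov ring, which is known to be a principal ideal domain (Farber, 2004, Chapter 1). We recall the argument. The leading coefficients of a nonzero ideal, together with zero, form a group $c\mathbb Z$. Choose $D$ in the ideal with leading coefficient $c$, and let $G$ be any element of the ideal. Suppose $G/D$ has a first noninteger coefficient $\gamma$, in decreasing order of bases, and let $Q$ be the sum of the preceding terms. Then $G-QD$ lies in the ideal and has leading coefficient $\gamma c\notin c\mathbb Z$. This is impossible, so $D$ generates the ideal.

Write the Smith normal form as

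$$B_-=S_1\begin{pmatrix}\operatorname{diag}(D_0,\dots,D_{J-1})\\0\end{pmatrix}S_2,$$

where $S_1$ and $S_2$ are invertible over $\Lambda$. By (C1), every $D_j$ is nonzero. If every $D_j$ were a unit, $B_-$ would have a left inverse over $\Lambda$. Deleting from this inverse all terms with base below $1/(2\max|b_{xj}|)$ would give (C4). Thus some $D_l$ is not a unit. With $\boldsymbol e_l$ the corresponding unit vector,

$$\boldsymbol v=S_2^{-1}\boldsymbol e_l/D_l\in\Lambda_{\mathbb Q}^J\setminus\Lambda^J,\qquad B_-\boldsymbol v\in\Lambda^K.$$

Write $\boldsymbol v=\sum_m\boldsymbol v^{(m)}\rho_m^s$, and define

$$\boldsymbol f(t)=\sum_m\boldsymbol v^{(m)}\mathbb I\{\rho_mt>1\},\qquad r_j(t)=e^{2\pi\mathrm i\operatorname{sgn}(t)f_j(|t|)},\qquad Z=\{\pm1/\rho_m\}_m.$$

Each $r_j$ equals one near zero and is locally constant off $Z$. The vector $(B_-\star\boldsymbol f)(t)$ is the sum of the coefficients of $B_-\boldsymbol v$ with base above $1/t$, so it has integer entries. Hence (12) holds with $\boldsymbol d=0$.

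Since $\boldsymbol v\notin\Lambda^J$, some $r_k$ has unequal one-sided limits at a point $z_0\in Z$. The columns are nonproportional and $Z$ is countable. There is therefore $\boldsymbol t^0$ with $\boldsymbol b_k^\top\boldsymbol t^0=z_0$ and $\boldsymbol b_j^\top\boldsymbol t^0\notin Z$ for $j\ne k$. On the line $\boldsymbol t^0+z\boldsymbol b_k$, the left side of (13) jumps at $z=0$, while the right side is continuous. Thus (13) fails. □

*Proof of the remaining statements of Theorem 1.* If $\operatorname{rank}B=J$, the forms $\boldsymbol b_j^\top\boldsymbol t$ can be varied independently. Then (C2) says that every $B^{[n]}$ has rank $J$, which makes (C3) vacuous. This gives the simplified form in (ii). For $p=0$, condition (C3) with $n=1$ forces $\operatorname{rank}B=J$, and so does the condition in (i), because $B_-(1)=B$. This proves (i).

If a minor of $B_-$ has leading term $\pm\rho^s$, take $L$ to be $\pm\rho^{-s}$ times the adjugate of that submatrix, padded with zero columns. This gives (C4). Conversely, if $J=K$ and (C4) holds, then $\det L\det B_-\to1$. The two integer leading coefficients have product one, so each is $\pm1$. □

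*Proof of Corollary 1.* If $J>K$, then (C1) fails.

If $B=M$, then $B_\pm(s)=M$, which gives the rank criterion. An integer left inverse gives (C4). Conversely, the coefficient of $1^s$ in any $L$ satisfying (C4) is an integer left inverse.

Under the hypothesis of (iii), condition (C2) holds, and (C3) holds for $p\ge1$. The cases $n=2$ and $n=3$ show that $B_+$ and $B_-$ have nonzero $J\times J$ minors. These have no zeros with large real part, so (C1) holds for large $p$. □

### A.3 Generic Loadings

**Lemma 4.** *Suppose a pattern satisfies $|N(S)|>|S|$ for every nonempty set $S$ of columns. Fix signs $\varepsilon_{xj}=\pm1$ on the pattern, and put $\varepsilon_{xj}=0$ elsewhere. For almost every real array $(a_{xj})$, the matrix $(\varepsilon_{xj}e^{sa_{xj}})$ has full column rank for all $s\in\mathbb C\setminus\{0\}$.*

*Proof.* Fix a nonempty set $S$ and $k\in S$. Consider the arrays for which some $s\ne0$ admits a kernel vector $\boldsymbol v$ with support $S$ and $v_k=1$. They form a $\sigma$-compact set, and it suffices to show that this set is null.

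Put $m=|S|$ and $n=|N(S)|>m$. For each $x\in N(S)$, choose $j(x)\in S$ with $\varepsilon_{xj(x)}\ne0$. Fix all entries of the array except the $n$ entries $a_{xj(x)}$. With $z=(s,(v_j)_{j\in S\setminus\{k\}})\in(\mathbb C\setminus\{0\})^m$, row $x$ of the kernel equation reads

$$e^{sa_{xj(x)}}=G_x(z),\qquad G_x(z)=-\frac{\sum_{j\in S\setminus\{j(x)\}}\varepsilon_{xj}v_je^{sa_{xj}}}{\varepsilon_{xj(x)}v_{j(x)}}.$$

Cover the open set where all $G_x$ are nonzero by countably many balls contained in it. On each ball $O$, the map $\Phi=(s^{-1}\log G_x)_{x\in N(S)}$ has countably many holomorphic branches. Every exceptional vector $(a_{xj(x)})_x$ lies in $\Phi(O)\cap\mathbb R^n$ for one of these balls and branches.

The set $\{z\in O:\operatorname{Im}\Phi(z)=0\}$ is real analytic. By Łojasiewicz's stratification theorem, a real analytic set is a countable union of real analytic submanifolds (Bierstone & Milman, 1988, Section 2). On each submanifold, the image of the differential of the restriction of $\Phi$ lies in $\mathbb R^n\cap d\Phi_z(\mathbb C^m)$.

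Real vectors that are independent over $\mathbb R$ are independent over $\mathbb C$. This intersection therefore has real dimension at most $m<n$. Sard's theorem shows that $\Phi(O)\cap\mathbb R^n$ is null, and Fubini's theorem completes the proof. □

For the square part, we combine two classical ideas. One is the use of Kronecker's theorem to locate zeros of exponential sums (Avellar & Hale, 1980). The other is the link between diagonal dominance and nonsingularity under all choices of phases (Camion & Hoffman, 1966).

*Proof of Theorem 2.* If Hall's condition fails, then $B_\pm(s)$ never have rank $J$, and all three statements are false. Assume that it holds.

*Reduction to the square part.* For a nonempty $S$ disjoint from $S^*$, maximality of $S^*$ gives

$$|N(S)\setminus N(S^*)|=|N(S\cup S^*)|-|S^*|>|S|.$$

Lemma 4 thus applies to the submatrix with rows outside $N(S^*)$ and columns outside $S^*$. After discarding a null set, we may assume the following.

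1. This submatrix of $B_\pm(s)$ has full column rank for every $s\ne0$.
2. The numbers $\log|b_{xj}|$ with $m_{xj}=1$ are linearly independent over $\mathbb Q$.
3. Every $B^{[n]}$ has rank $J$.

For property 3, Hall's theorem provides a matching of all columns, so some minor of $B^{[n]}$ is a nonzero polynomial in the loadings.

Property 3 gives (C2), (C3), and full rank at every polynomial pair. By property 2, distinct matchings contribute distinct bases to a minor. Some minor of $B_-$ therefore has leading coefficient $\pm1$, and (C4) holds.

The columns in $S^*$ vanish outside $N(S^*)$. By property 1, every kernel vector of $B_\pm(s)$ with $s\ne0$ is supported in $S^*$. Order the rows of the square part by $\pi$, and divide each column by its diagonal entry. This gives matrices $I+H_\pm(s)$ with

$$H_+(s)=C(s),\qquad|H_\pm(s)|=C(\operatorname{Re}s)\quad\text{entrywise}.$$

By Theorem 1, (a) and (b) are each equivalent to invertibility of $I+H_\pm(s)$ throughout $\operatorname{Re}s>p$. If $S^*$ is empty, the proof is complete.

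*Decay of the spectral radius.* The maximizer $\pi$ is unique by property 2. Rerouting it along a directed cycle shows that the product of the entries of $C(1)$ along that cycle is less than one. Closed walks decompose into simple cycles. Hence there is $\theta\in(0,1)$ such that every closed walk of length $m$ has weight at most $\theta^m$. For $\sigma>p$, it follows that

$$\operatorname{tr}C(\sigma)^m\le\theta^{m(\sigma-p)}\operatorname{tr}C(p)^m.$$

Since $\operatorname{spr}A=\limsup_m|\operatorname{tr}A^m|^{1/m}$, we obtain

$$\operatorname{spr}C(\sigma)\le\theta^{\sigma-p}\operatorname{spr}C(p).\tag{14}$$

*The case $\operatorname{spr}C(p)\le1$.* For $\operatorname{Re}s>p$, inequality (14) gives $\operatorname{spr}H_\pm(s)\le\operatorname{spr}C(\operatorname{Re}s)<1$. Thus $I+H_\pm(s)$ is invertible.

*The case $\operatorname{spr}C(p)>1$.* By continuity and (14), there is $\sigma_0>p$ with $\operatorname{spr}C(\sigma_0)=1$. The Perron–Frobenius theorem gives $\det(I-C(\sigma_0))=0$. By (14), the entire function $\det(I-C(s))$ is not identically zero.

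The logarithms of the nonzero entries of $C(1)$ are linearly independent over $\mathbb Q$. Kronecker's theorem gives real numbers $y_\nu\to\infty$ such that $C(1)_{jk}^{\mathrm iy_\nu}\to-1$ for every nonzero entry. Consequently,

$$\det(I+C(s+\mathrm iy_\nu))\longrightarrow\det(I-C(s))$$

locally uniformly in $s$. By Hurwitz's theorem, $\det(I+H_+(s))$ has a nonreal zero with real part greater than $p$. □

*Proof of Corollary 2.* The spectral radius of $C(0)$ is the largest spectral radius of its irreducible diagonal blocks. Blocks of order one are zero. An irreducible zero-one matrix of larger order has spectral radius one if every row sum is one, and greater than one otherwise. Adding the identity to these blocks gives the blocks of $M$, so (i) follows from Theorem 2.

In (ii), $S^*$ is empty if $K>J$, while $\operatorname{spr}C(0)=K-1$ if $K=J$.

For (iii), apply the last part of the preceding proof to $(m_{xj}e^{a_{xj}})$ with $p=0$. Its matrix $B_+$ loses rank at a nonreal point $s_0$ with $c=\operatorname{Re}s_0>0$. For the loadings $(m_{xj}e^{\delta a_{xj}})$, the same loss occurs at $s_0/\delta$. Thus (C1) fails for $p<c/\delta$. □

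### A.4 Recovery and Estimation

*Proof of Proposition 1.* The components of $\boldsymbol V=B^{-1}\boldsymbol\mu+\boldsymbol U$ are independent. Their log characteristic functions $\eta_j$ satisfy $\ell_x(t)=\sum_j\eta_j(b_{xj}t)$. Comparing Taylor coefficients gives the first sum in (6). The Taylor remainders $\tilde\eta_j(t)=o(|t|^p)$ satisfy

$$\tilde\eta_j(t)=\tilde\ell_j(t)-\sum_{k\ne j}\tilde\eta_k(b_{jk}t).$$

Iterating $m$ times gives the first $m$ terms of the series. Up to sign, the error is the sum of $\tilde\eta_{j_m}(b_{j_0j_1}\cdots b_{j_{m-1}j_m}t)$ over walks of length $m$ from $j$.

Each walk decomposes into simple cycles and a path of length less than $K$. The products of loadings therefore tend to zero uniformly over the walks. For fixed $t$, the error is at most $o(1)\,|t|^p\sum_k(C(p)^m)_{jk}$, which tends to zero. □

*Proof of Theorem 3.* Almost surely, the empirical marginals converge to the true ones. The true model is a candidate in the minimization, so the marginals of $\widehat Q$ converge to the same limits. We work on this event. By changing the fitted intercepts, we may assume that every fitted factor has median zero.

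Fix $j$ and $\delta\in(0,1/2)$, and choose $x$ with $b_{xj}\ne0$. By tightness, there is $R$ such that every fitted model has $\mathbb P(|Y_x|\le R)>1-\delta$. Conditioning on the other factors shows that $b_{xj}U_j$ lies in some interval of length $2R$ with probability greater than $1-\delta$. This interval contains the median zero. Hence $\mathbb P(|b_{xj}U_j|\le2R)>1-\delta$.

The fitted factors are therefore tight, and the fitted intercepts are bounded. Every subsequence has a further subsequence along which the intercepts and all factor distributions converge. The limit is a model (3) with the true marginals, so it belongs to $\mathcal P$. Identification forces its joint distribution to be the true one. This proves convergence of $\widehat Q$.

If $B$ does not identify $\mathcal P$, two models in $\mathcal P$ generate identically distributed data but have different joint distributions. No estimator can converge to both. □
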